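# The Cost of the Pursuit Step in Newton-Step-Based Hard Thresholding with Ill-Conditioned Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Zhao proposed Newton-step-based iterative hard thresholding (NSIHT) and its pursuit variant (NSHTP), and gave nearly identical recovery conditions for the two. We show that the algorithms can need very different numbers of measurements. Consider noiseless recovery of all $k$-sparse signals from an $m\times n$ Gaussian matrix whose rows are scaled by factors in $[1,\kappa]$. For $n\ge4m$ and suitable parameters, NSIHT succeeds with $O(k\log n)$ measurements and NSHTP with $O(\kappa k\log n)$. Our main result is a matching lower bound for NSHTP, valid when $n\ge m^3$ and $k$ exceeds an absolute constant. If $C_0k\log n\le m\le c_0\kappa k\log n$, there is a row scaling for which, with high probability, every constant choice of stepsize and regularization parameter fails on some signal from the zero initial point. In the same setting, we find the sharp worst-case order for each regularization parameter. In the range required by Meng and Zhao's theorems it is $\kappa^2k\log n$, the same as for hard thresholding pursuit without a Newton step.

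## I. Introduction

A basic task in compressed sensing is to reconstruct a $k$-sparse vector $x\in\mathbb R^n$ from $y=Ax$, where $A\in\mathbb R^{m\times n}$ and $m\ll n$ (see [2]). Thresholding methods approach it through the model
$$\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\}.$$
Iterative hard thresholding (IHT) [3] takes a gradient step and keeps the $k$ largest entries. Hard thresholding pursuit (HTP) [4] then solves a least-squares problem on the selected support.

Meng and Zhao [1] replaced the gradient direction by $(A^TA+\epsilon I)^{-1}A^T(y-Az)$, obtaining NSIHT and NSHTP. They proved recovery under the restricted isometry conditions $\delta_{3k}<1/\sqrt3$ and $\delta_{3k}<1/2$, respectively. Both theorems require $\epsilon>\sigma_1^2$, where $\sigma_1$ is the largest singular value of $A$. Their simulations use much smaller values of $\epsilon$ and suggest that the pursuit step helps. The bound for IHT was later raised to $(\sqrt5-1)/2$ [5], and Newton-type directions have been combined with other thresholding rules [6], [7].

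The usual benefit of a Newton step is insensitivity to conditioning. Restricted isometry conditions on $A$ do not display this benefit, since the gradient methods already succeed under them. We therefore study
$$A=DW,\qquad W_{ij}\ \text{i.i.d. }N(0,1),\qquad D\in\mathcal D_\kappa,\tag{1}$$
where $\mathcal D_\kappa$ is the set of $m\times m$ diagonal matrices with diagonal entries in $[1,\kappa]$. By Kasiviswanathan and Rudelson [10], a multiple of $A$ has the restricted isometry property once the stable rank of $D$ is at least a large multiple of $k\log(n/k)$. This rank is at least $m/\kappa^2$, so the theorems of [1] apply with $O(\kappa^2k\log n)$ measurements. We ask how far the factor $\kappa^2$ can be reduced.

The answer involves the quantity
$$\kappa_\epsilon=\kappa\sqrt{\frac{n+\epsilon}{n\kappa^2+\epsilon}},$$
which increases from $\kappa_0=1$ to $\kappa_\infty=\kappa$. It measures the conditioning left after the Newton step. Our results, all for noiseless recovery of every $k$-sparse signal, are as follows.

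(a) For $n\ge4m$ and an explicit stepsize, NSIHT succeeds with $O(\kappa_\epsilon^2k\log n)$ measurements, and NSHTP succeeds with $O(\kappa\kappa_\epsilon k\log n)$ (Theorem III.2).

(b) Suppose that $n\ge m^3$ and that $k$ and $m/(k\log n)$ exceed absolute constants. Then the bound for NSHTP is sharp up to a constant in the worst case over $D$. This holds for every $\epsilon$, even with the best constant stepsize (Theorem V.3). Allowing small $\epsilon$ thus improves $\kappa^2$ to $\kappa$, and no further.

(c) Under the same restrictions and for large $\kappa$, the pursuit step alone can cause failure. With the same matrix and parameters, NSIHT recovers every signal, while NSHTP stalls at a constant relative error on some signal (Corollary V.4).

The insensitivity of pseudo-inverse steps to row transformations is known from ECME thresholding [8] and null space tuning [9]. Part (a) combines this idea with standard concentration estimates. The main contribution is the lower bound. Fixed points of IHT for i.i.d. Gaussian matrices were used in [11] to obtain sufficient conditions. The lower bounds proved or surveyed in [12] concern a different question, namely the support size needed at a given restricted condition number. We know of no earlier lower bound for NSHTP in the model (1).

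Section II states the algorithms, and Section III proves the upper bounds. Section IV constructs the measurement matrix, and Section V shows that NSHTP fails on it.

## II. Newton-Step-Based Hard Thresholding Algorithms

We begin with notation. Put $t=\sqrt{\log n}$ and $s=k\log n$. For an index set $T$, the vector $v_T$ agrees with $v$ on $T$ and vanishes on the complement $\overline T$. The indicator vector of $T$ is $\mathbf 1_T$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For a symmetric matrix $N$, let $N_{UU}$ be the principal submatrix on $U$, and let $\|N\|_{(3k)}=\max_{|U|\le3k}\|N_{UU}\|$.

The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily. The letters $C,c$ denote positive absolute constants that may change between occurrences. The abbreviation w.h.p. means with probability $1-O(1/n)$.

Let $M_\epsilon=(A^TA+\epsilon I)^{-1}A^TA$. Given $y=Ax$, a stepsize $\lambda>0$ and a $k$-sparse iterate $x^p$, both algorithms compute
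$$u^p=x^p+\lambda(A^TA+\epsilon I)^{-1}A^T(y-Ax^p)=x^p-\lambda M_\epsilon(x^p-x).$$

**Algorithm 1 (NSIHT).** Set $x^{p+1}=\mathcal H_k(u^p)$.

**Algorithm 2 (NSHTP).** Set $\bar x^p=\mathcal H_k(u^p)$ and
$$x^{p+1}=\arg\min_z\{\|y-Az\|:\ \operatorname{supp}(z)\subseteq\operatorname{supp}(\bar x^p)\}.$$

We include $\epsilon=\infty$ by setting $M_\infty=A^TA$. This gives IHT and HTP with stepsize $\lambda$. The iterates do not change when $A$ and $y$ are multiplied on the left by an orthogonal matrix. Hence the results also cover nondiagonal $D$ with singular values in $[1,\kappa]$.

We use two standard estimates.

**Lemma II.1.** *Let $\zeta>0$.*

*(i) [14] If $g_i$ are i.i.d. $N(0,1)$, $0\le p_i\le\bar p$ and $\sum p_i=1$, then $|\sum p_ig_i^2-1|\le2\sqrt{\bar p\zeta}+2\bar p\zeta$ with probability at least $1-2e^{-\zeta}$.*

*(ii) [15] The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+\zeta$ of $\sqrt{n_1}$ with probability at least $1-2e^{-\zeta^2/2}$.*

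## III. Guaranteed Success of NSIHT and NSHTP

The thresholding step is governed by $M_\epsilon$, whereas the pursuit step is governed by $A^TA$. The following lemma controls both.

**Lemma III.1.** *Fix $D\in\mathcal D_\kappa$ and $\epsilon\in(0,\infty]$. Let $n\ge4m$, $m\ge C\kappa_\epsilon^2s$ and $\lambda_*=n/\operatorname{tr}M_\epsilon$. Then w.h.p.*
$$\|\lambda_*M_\epsilon-I\|_{(3k)}\le C\kappa_\epsilon\sqrt{s/m},\tag{2}$$
*and all $2k$-sparse unit vectors $v,v'$ satisfy*
$$\|Av\|^2\le C(1+\kappa^2s/m)\|Av'\|^2.\tag{3}$$

*Proof.* By Lemma II.1(ii), w.h.p. the squared singular values of $A$ lie in $[n/16,4n\kappa^2]$. The $m$ nonzero eigenvalues of $M_\epsilon$ then have ratios at most $64\kappa_\epsilon^2$. After division by their sum, they are weights $p_i\le64\kappa_\epsilon^2/m$.

The law of $A$ is invariant under right rotations. Thus, given the singular values, for a fixed unit vector $v$ the number $\lambda_*v^TM_\epsilon v$ has the law of
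$$\frac{\sum_{i\le m}p_ig_i^2}{n^{-1}\sum_{i\le n}g_i^2}.$$
On each support of size $3k$, take a $1/4$-net of the unit sphere with at most $9^{3k}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Lemma II.1(i) with $\zeta=Cs$ and a union bound give (2).

With $\tau=\operatorname{tr}D^2$, the same net argument gives
$$\|A^TA-\tau I\|_{(3k)}\le C\big(\sqrt{\tau\kappa^2s}+\kappa^2s\big).$$
The case $D=I$ also gives $\|Av'\|^2\ge\|Wv'\|^2\ge m/2$. If the displayed bound is at most $\tau/2$, then $\|Av\|^2\le3\|Av'\|^2$. Otherwise $\tau\le C\kappa^2s$, and so $\|Av\|^2\le C\kappa^2s$. In both cases (3) follows. □

**Theorem III.2.** *Let $A$ be as in (1) with $n\ge4m$. Fix $\epsilon\in(0,\infty]$ and take $\lambda=\lambda_*$. Suppose that*
$$m\ge C\kappa_\epsilon^2\,k\log n\quad\text{for NSIHT},\qquad m\ge C\kappa\kappa_\epsilon\,k\log n\quad\text{for NSHTP}.$$
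*Then w.h.p., for all $k$-sparse $x$ and $x^0$, the corresponding algorithm satisfies $\|x^p-x\|\le2^{-p}\|x^0-x\|$.*

*Proof.* By [1, Lemma III.3], which goes back to [4], one has $\|\mathcal H_k(u)-x\|\le\sqrt3\|(u-x)_U\|$ with $U=\operatorname{supp}(x)\cup\operatorname{supp}(\mathcal H_k(u))$. Since $u^p-x=(I-\lambda_*M_\epsilon)(x^p-x)$, inequality (2) gives
$$\|\mathcal H_k(u^p)-x\|\le C\kappa_\epsilon\sqrt{s/m}\,\|x^p-x\|.$$
This proves the claim for NSIHT.

For NSHTP, we have $\|A(x^{p+1}-x)\|\le\|A(\bar x^p-x)\|$. By (3), one iteration multiplies the error by at most $C\kappa_\epsilon\sqrt{s/m}\,(1+\kappa\sqrt{s/m})$. As $\kappa_\epsilon\le\kappa$, this is at most $1/2$ under the stated condition. □

**Remark III.3.** Suppose that the pursuit step instead minimizes
$$\|(AA^T+\epsilon I)^{-1/2}(y-Az)\|^2=(z-x)^TM_\epsilon(z-x).$$
Then (2) replaces (3) in the proof, and $m\ge C\kappa_\epsilon^2k\log n$ suffices.

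## IV. Construction and Analysis of the Measurement Matrix

In this section and the next, we fix $\epsilon_0\in[0,\infty]$ and assume
$$k\ge k_0,\qquad n\ge m^3,\qquad C_0s\le m\le c_0\kappa\kappa_{\epsilon_0}s.\tag{4}$$
We call $\epsilon\in(0,\infty]$ *admissible* if $\epsilon\ge\min\{\epsilon_0,\sigma_1^2\}$.

The construction uses five absolute constants, each chosen in terms of the preceding ones:
$$J\ \text{large},\qquad d\ \text{small},\qquad J'\ \text{large},\qquad\alpha\ \text{small},\qquad\Theta\ \text{large}.$$
The constants $C_0,c_0,k_0$ are chosen last. The generic constants $C,c$ do not depend on these choices, whereas $O(\cdot)$ and $o(\cdot)$ may. The latter refers to $k\to\infty$, uniformly in $m,n,\kappa,\epsilon_0,\epsilon,\lambda$. Note that $t\to\infty$ with $k$.

### A. The row scaling

Put $\beta=\kappa_{\epsilon_0}^2$. Split $W$ into one row $w^T$ and three blocks $W_1,W_2,W_3$, with
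$$m_1=\lceil s/d^2\rceil,\qquad m_2=\max\{m_1,\lceil m/(4\beta)\rceil\},\qquad m_3=m-1-m_1-m_2$$
rows. For large $C_0$, we have $m_1\le m_2\le m/2\le m_3$. Let $D$ multiply $W_\ell$ by $\sqrt{K_\ell}$ and $w^T$ by $\sqrt K$, where
$$K_\ell=m_3/m_\ell,\qquad K=\Theta m_2m_3/s^2.$$
Then $1=K_3\le K_2\le K_1\le K/\Theta$. Since $m_2\le m_1+m/\beta$, condition (4) gives $K\le\Theta(2c_0/d^2+c_0^2)\kappa^2\le\kappa^2$ for small $c_0$. Thus $D\in\mathcal D_\kappa$.

Define
$$a=\frac wt,\qquad E_\ell=\frac{W_\ell^TW_\ell}{m_\ell}-I,\qquad E=\frac13\sum_{\ell=1}^3E_\ell,\qquad d_\ell=\sqrt{\frac s{m_\ell}},\qquad\Lambda=\frac{Kt^2}{3m_3}.$$
Then $d_3\le d_2\le d_1$ and $d/2\le d_1\le d$. Moreover,
$$A^TA=3m_3(\Lambda aa^T+I+E),\qquad\Lambda k=\frac{\Theta}{3d_2^2}.\tag{5}$$

Let $\mathcal I(\theta)=\{j:\theta\le a_j\le2\theta\}$. For a fixed $\theta\in[m^{-1/2},1/4]$, each index lies in $\mathcal I(\theta)$ with probability at least $c\theta e^{-2\theta^2t^2}\ge cn^{-7/24}$. Also, $|a_j|\ge1$ has probability at least $cn^{-1/2}/t$, and $k\le n^{1/3}$. Gaussian tail bounds and Chernoff's inequality show that w.h.p.
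$$\|a\|_\infty\le2,\qquad|\{j:|a_j|\ge1\}|\ge2k,\qquad|\mathcal I(\theta)|\ge n^{2/3}.\tag{6}$$

**Lemma IV.1.** *Let $Y$ have $m_\ell$ or $m_\ell-1$ rows, $n$ columns and i.i.d. $N(0,1/m_\ell)$ entries. Put $N=Y^TY-I$. Each of the following holds with probability $1-O(n^{-2})$.*

*(i) $\|N\|_{(3k)}\le Cd_\ell$.*

*(ii) $\|N_{UU}\|=o(d_\ell)$, for a given set $U$ independent of $Y$ with $|U|\le3k$.*

*(iii) $|(Nv)_j|\le Cd_\ell\|v\|/\sqrt k$, if $v$ is $3k$-sparse and the column $Y_j$ is independent of the pair $(v,(Y_i)_{i\ne j})$.*

*Proof.* For (i), use Lemma II.1(ii) with $\zeta=C\sqrt s$ and a union bound. For (ii), take $\zeta=2t$, which gives $C(\sqrt k+t)/\sqrt{m_\ell}=o(d_\ell)$. For (iii), write
$$(Nv)_j=(\|Y_j\|^2-1)v_j+\Big\langle Y_j,\sum_{i\ne j}v_iY_i\Big\rangle.$$
The sum has norm at most $C\|v\|$ by (i). By Lemma II.1(i) and a conditional Gaussian tail bound, both terms have magnitude at most $Ct\|v\|/\sqrt{m_\ell}$. □

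In particular, w.h.p. $\|E\|_{(3k)}\le Cd\le1/2$. Next we put $M_\epsilon$ in a form parallel to (5).

**Lemma IV.2.** *W.h.p., for all admissible $\epsilon$,*
$$M_\epsilon=Z(\gamma\Lambda aa^T+I+F),\qquad F=\sum_{\ell=1}^3\pi_\ell E_\ell+R.$$
*Here $Z>0$, $0<\gamma\le1$, and the $\pi_\ell$ are positive with sum one. With $d_\epsilon=\sum_\ell\pi_\ell d_\ell$, one has $\max_{i,j}|R_{ij}|=o(d_\epsilon/k)$. Furthermore:*

*Case A. If $\epsilon\le nK_1$, then $d_\epsilon\ge d_2/15$, $\gamma\le d_2^2/J^2$ and $\gamma\Lambda k\le1$.*

*Case B. If $\epsilon>nK_1$, then $d_\epsilon\ge d_1/6$.*

*Proof.* For $\epsilon=\infty$ this is (5). For finite $\epsilon$,
$$M_\epsilon=W^T(WW^T+\epsilon D^{-2})^{-1}W.$$
Let $\Omega=nI+\epsilon D^{-2}$ and $M^0=W^T\Omega^{-1}W$. Then $M^0$ has the stated form with $R=0$ and
$$Z=\sum_\ell\frac{m_3}{nK_\ell+\epsilon},\qquad\pi_\ell=\frac{m_3}{Z(nK_\ell+\epsilon)},\qquad\gamma=\frac{3m_3}{Z(nK+\epsilon)}.$$
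In particular,
$$\pi_\ell\ge\frac{n+\epsilon}{3(nK_\ell+\epsilon)},\qquad\gamma\le\min\Big\{1,\frac{3(n+\epsilon)}{nK}\Big\}.$$
In Case B this gives $\pi_1\ge1/6$.

By Lemma II.1(ii), w.h.p. $\|WW^T/n-I\|\le C\sqrt{m/n}\le C/m$. Hence $\sigma_1^2\ge K\|w\|^2>nK_1$, so an admissible $\epsilon$ in Case A satisfies $\epsilon\ge\epsilon_0$. Then $nK_2\le4n\beta\le4(n+\epsilon)$, which gives $\pi_2\ge1/15$. Also $\gamma\le6K_1/K=6d_1^2d_2^2/\Theta$. Together with (5), this proves the other two bounds of Case A.

It remains to bound $R=(M_\epsilon-M^0)/Z$. Since $\Omega\succeq nI$, we can write $WW^T+\epsilon D^{-2}=\Omega^{1/2}(I+\Xi)\Omega^{1/2}$ with $\|\Xi\|\le C/m$. Therefore
$$k|R_{ij}|\le\frac{Ck}{mZ}\max_{i'}M^0_{i'i'}\le\frac{C(k+\gamma\Lambda k)}m.$$
Here $k/m\le d_3^2/t^2=o(d_\epsilon)$. In Case A we have $\gamma\Lambda k\le1$. In Case B we have $\Lambda k/m\le\Theta/s=o(1)$, while $d_\epsilon\ge d/12$. □

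Consequently, $\|R\|_{(3k)}=o(d_\epsilon)$, and $\|Rv\|_\infty\le o(d_\epsilon)\|v\|/\sqrt k$ for all $3k$-sparse $v$. The estimates below for the three matrices $E_\ell$ therefore pass to $F$ by averaging, for all admissible $\epsilon$ at once.

### B. Selecting correlated columns

We will use a set $V$ of incorrect indices and choose part of the true support so that its columns correlate with those in $V$. The following lemma describes the effect entry by entry, including for least-squares solutions. Its proof uses Gaussian conditioning and the leave-one-out method (see, e.g., [13]).

**Lemma IV.3.** *Let $V$ be determined by $a$, with $|V|\le k$ and $k/|V|=O(1)$. Put $b=\mathbf 1_V/\sqrt{|V|}$ and $f_\ell=E_\ell b$. Let $\mathcal F$ be the $\sigma$-field generated by $a,f_1,f_2,f_3$. The following hold w.h.p.*

*(i) $\|f_\ell\|_\infty\le Cd_\ell/\sqrt k$. For given $\theta\in[m^{-1/2},1/4]$ and $\varsigma\in\{-1,1\}$, at least $2k$ indices $j\in\mathcal I(\theta)\setminus V$ satisfy*
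$$\varsigma(f_\ell)_j\ge\frac{d_\ell}{4\sqrt k},\qquad\ell=1,2,3.\tag{7}$$

*(ii) Let a set $T$ and a vector $r$ be given and $\mathcal F$-measurable, and suppose that $U=V\cup T\cup\operatorname{supp}(r)$ has at most $3k$ elements. The solution of $v+(Ev)_T=r$ satisfies*
$$\|E_\ell v-\langle f_\ell,v\rangle b\|_\infty\le d_\ell\Big(\frac{C\|r\|}{\sqrt k}+o(1)\|r\|_\infty\Big),\qquad\ell=1,2,3.\tag{8}$$

Taking $T=\emptyset$ in (ii) gives the estimate for $v=r$.

*Proof.* (i) The first claim follows from Lemma IV.1(iii). Put $X_\ell=W_\ell/\sqrt{m_\ell}$ and $\chi_\ell=\|X_\ell b\|$. By Lemma II.1(i), w.h.p.
$$|\chi_\ell^2-1|=|\langle f_\ell,b\rangle|\le Cd_\ell/\sqrt k.$$
In particular, $\chi_\ell\ge0.9$. Given $a$ and the columns in $V$, the entries $(f_\ell)_j$ with $j\notin V$ are independent $N(0,\chi_\ell^2/m_\ell)$ variables. Each of the three inequalities in (7) has probability at least $\mathbb P(N(0,1)\ge t/3.6)\ge n^{-1/24}$. By (6), the expected number of suitable indices is at least $n^{13/24}/2$. Chernoff's inequality completes (i).

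(ii) Let $\Pi=I-bb^T$ and $\xi_\ell=X_\ell b/\chi_\ell$. Given $a$, the matrix $X_\ell\Pi$ is independent of $X_\ell b$. Given also $X_\ell b$, its components along $\xi_\ell$ and orthogonal to $\xi_\ell$ are independent Gaussian matrices. Since $X_\ell^T\xi_\ell=(b+f_\ell)/\chi_\ell$, we may write, on an enlarged probability space,
$$E_\ell=G_\ell+\Pi N_\ell\Pi,\qquad N_\ell=Y_\ell^TY_\ell-I,$$
$$G_\ell=\chi_\ell^{-2}\big(bf_\ell^T+f_\ell b^T+f_\ell f_\ell^T-\langle f_\ell,b\rangle bb^T\big).$$
Here $Y_\ell$ has $m_\ell-1$ rows and i.i.d. $N(0,1/m_\ell)$ entries. The $Y_\ell$ are independent of one another and of $\mathcal F$. The bounds on $f_\ell$ and $\chi_\ell$ show that every $3k$-sparse $z$ satisfies
$$|\langle f_\ell,z\rangle|\le Cd_\ell\|z\|,\qquad\|G_\ell z-\langle f_\ell,z\rangle b\|_\infty\le Cd_\ell\|z\|/\sqrt k.\tag{9}$$

Normalize $\|r\|_\infty=1$. When $\|E_{UU}\|\le1/2$, the solution $v$ is unique, is supported on $U$, and satisfies $\|v\|\le2\|r\|\le C\sqrt k$. In particular, $\|b\|_\infty\|v\|=O(1)$. Define $v=0$ outside this event.

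Fix $j$. Replace column $j$ of each $Y_\ell$ by an independent copy, and mark the resulting objects by primes. Put $\tilde v=\Pi v$, $\tilde v'=\Pi v'$ and $N=\frac13\sum_\ell N_\ell$. The vector $v'$ does not depend on the old columns, and $v$ does not depend on the new ones. By Lemma IV.1, with probability $1-O(n^{-2})$,
$$|(N_\ell\tilde v')_j|+|(N'_\ell\tilde v)_j|\le\frac{Cd_\ell\|r\|}{\sqrt k},\qquad\|(N_\ell)_{UU}\|+\|(N'_\ell)_{UU}\|=o(d_\ell),\tag{10}$$
and both $E_{UU}$ and $E'_{UU}$ have norm at most $1/2$.

We claim that $\Delta=\|v-v'\|$ is $O(1)$. If $j\notin U$, then $v=v'$. Let $j\in U$. By (10),
$$|(N'\tilde v')_j|\le O(1)+o(1)\Delta.$$
The equation for $v'$ gives $|v'_j|\le1+|(E'v')_j|$. Using (9), (10) and $\|b\|_\infty\|v'\|=O(1)$, we obtain
$$|\tilde v'_j|\le O(1)+|(N'\tilde v')_j|\le O(1)+o(1)\Delta.$$
Now subtract the equations for $v$ and $v'$. Since $N-N'$ vanishes outside row and column $j$,
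$$\begin{aligned}\Delta&\le2\|((N-N')\tilde v')_U\|\\&\le2|(N\tilde v')_j|+2|(N'\tilde v')_j|+o(1)|\tilde v'_j|\le O(1)+o(1)\Delta.\end{aligned}$$
This proves the claim. Finally,
$$(E_\ell v)_j=(G_\ell v)_j+(N_\ell\tilde v')_j+(N_\ell(\tilde v-\tilde v'))_j-b_j\langle b,N_\ell\tilde v\rangle.$$
The first two terms are controlled by (9) and (10), and the last two are $o(d_\ell)$. A union bound over $j$ gives (8). □

## V. Failure of NSHTP for Every Stepsize

We first describe one iteration. Let $z$ be the pursuit solution on a set $T$ of size $k$, and put
$$h=z-x,\qquad\mu=-\Lambda\langle a,h\rangle,\qquad\nu=\lambda Z.$$
By (5), the normal equations and the identity $h_{\overline T}=-x_{\overline T}$ read
$$h+(Eh)_T=\mu a_T-x_{\overline T}.\tag{11}$$
Let $Q=(I+E_{TT})^{-1}$, acting on vectors supported on $T$. Its eigenvalues lie in $[2/3,2]$. Solving (11) gives
$$h_T=Q\big(\mu a_T+(Ex_{\overline T})_T\big),\qquad\mu=\frac{\langle a,x_{\overline T}\rangle-\langle a_T,Q(Ex_{\overline T})_T\rangle}{\Lambda^{-1}+\langle a_T,Qa_T\rangle}.\tag{12}$$
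In particular, $h$ and $\mu$ do not depend on $x_T$. The vector thresholded next is
$$u=x+(1-\nu)h-\nu Fh+\nu\gamma\mu a,\tag{13}$$
and hence
$$u_j=\nu\big(x_j-(Fh)_j+\gamma\mu a_j\big)\qquad(j\notin T).\tag{14}$$

Set $\gamma_0=d^2/(4J^2)$. Two lemmas cover all parameters. Each uses a bounded number of high-probability events, none of which depends on $(\epsilon,\lambda)$.

### A. An incorrect fixed point

In the first construction, the missing part of the signal has large entries of $a$, while the selected support has small ones. To fit the measurement with the largest gain, the pursuit step makes a large error. This error, in turn, keeps the incorrect indices selected.

**Lemma V.1.** *W.h.p. the following holds for all admissible $\epsilon$ and all $\lambda>0$ such that either Case A holds or $\min\{\gamma,\nu\}\le\gamma_0$. There is a $k$-sparse $x$ for which NSHTP, started at zero, satisfies $x^1=x^2=\cdots\ne x$. In Case A with $\nu\le2$, one can also ensure $\|x^1-x\|\ge c\|x\|$.*

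*Proof.* Put $\bar d=d_2$ in Case A and $\bar d=d_1$ in Case B. Let $\theta=\bar d/J^2$, which lies in $[m^{-1/2},1/16]$. By Lemma IV.2, (5) and the hypothesis,
$$\bar d\le15d_\epsilon,\qquad\Lambda k\theta^2\ge1,\qquad\text{and either }\gamma\le\theta\bar d\text{ or }\nu\le\theta/20.\tag{15}$$
Take $\varsigma=1$ if $\nu\ge1$ and $\varsigma=-1$ otherwise. There are at most four pairs $(\theta,\varsigma)$.

*The signal.* Let $q=\lceil k/J^2\rceil$. Using only $a$, choose disjoint sets $V,P_2\subset\mathcal I(\theta)$ and $H\subset\mathcal I(1/4)$ with
$$|V|=|H|=q,\qquad|P_2|=\lfloor(k-q)/2\rfloor.$$
Let $P_1$ consist of the first $\lceil(k-q)/2\rceil$ indices of $\mathcal I(\theta)\setminus(V\cup P_2)$ that satisfy (7). Choose $\tau\in[1/2,3]$ so that $x^\circ=\mathbf 1_{P_1}-\tau\mathbf 1_{P_2}$ is orthogonal to $a$. With $L>0$ to be specified, define
$$x=Lx^\circ+\mathbf 1_H,\qquad T=P_1\cup P_2\cup V.$$

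*The pursuit solution on $T$.* Here $x_{\overline T}=\mathbf 1_H$. The numerator in (12) is at least $q/4-Cd\theta\sqrt{kq}\ge q/8$, and the denominator is at most $9k\theta^2$. Thus
$$\mu\theta\ge\frac1{72\bar d}.\tag{16}$$
Put $\hat h=h/(\mu\theta)$. By (11) and (16), $\|\hat h-a_T/\theta\|\le Cd\sqrt k$.

Lemma IV.1(ii) gives $\|(f_\ell)_{V\cup P_2}\|=o(d_\ell)$. Since $|P_1|\ge k/3$, inequalities (7) and (9) show that both $v=\hat h$ and $v=x^\circ$ satisfy
$$d_\ell\sqrt k/20\le\varsigma\langle f_\ell,v\rangle\le Cd_\ell\sqrt k.$$
Apply (8) with the set $T$ to $r=a_T/\theta$ and to $r=\mathbf 1_H$. By (11) and (16), $\hat h$ is a combination of the two solutions with coefficients of magnitude at most one. Apply (8) also with the empty set to $r=x^\circ$. Since $J/2\le\sqrt{k/q}\le J$ and $J$ is large, we obtain, for $v\in\{\hat h,x^\circ\}$,
$$\varsigma(Fv)_i\ge cJd_\epsilon\quad(i\in V),\qquad|(Fv)_j|\le Cd_\epsilon\quad(j\notin V).\tag{17}$$
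We also obtain $\|Ev\|_\infty,\|Fv\|_\infty\le CJd\le1/8$. By (11), it follows that $1/2\le\hat h_i\le3$ on $T$.

*The first iteration.* We have
$$\frac{u^0}{\nu L}=x^\circ+Fx^\circ+\frac1L\big(\gamma\Lambda\langle a,\mathbf 1_H\rangle a+\mathbf 1_H+F\mathbf 1_H\big).$$
Lemma IV.1(iii) gives $\|F\mathbf 1_H\|_\infty\le C$. If
$$L\ge(1+\gamma\Lambda k)/d_\epsilon,\tag{18}$$
then the last term has entries of magnitude at most $Cd_\epsilon$. The entries of $u^0/(\nu L)$ therefore have magnitude at least $1/4$ on $P_1\cup P_2$, at least $(cJ-C)d_\epsilon$ on $V$, and at most $Cd_\epsilon$ elsewhere. Hence the first selected support is $T$.

*The later iterations.* For $j\notin T$, relations (14)–(17) give
$$\frac{|u_j|}{\mu\theta}\le\nu\Big(Cd_\epsilon+\frac{2\gamma}\theta\Big).$$
For $i\in V$, the choice of $\varsigma$ ensures that $(1-\nu)\hat h_i$ and $-\nu(F\hat h)_i$ do not have opposite signs. By (13),
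$$\frac{|u_i|}{\mu\theta}\ge\frac{|1-\nu|}2+\nu cJd_\epsilon-2\nu\gamma.$$
The lower bound exceeds the upper bound by at least
$$\frac{|1-\nu|}2+\nu(cJ-C)d_\epsilon-\frac{4\nu\gamma}\theta.$$
This is positive under either alternative in (15). Under the first, $4\gamma/\theta\le60d_\epsilon$. Under the second, $4\nu\gamma/\theta\le1/5<|1-\nu|/2$.

On $P_1\cup P_2$ we have $|u_i|\ge L/2-C(1+\nu)\mu\theta$, while $|u_j|\le C(1+\nu)\mu\theta$ off $T$. Thus $T$ is selected again provided that
$$L\ge C(1+\nu)\mu\theta.\tag{19}$$
Since $\mu$ does not depend on $L$, we can satisfy (18) and (19). The iterates are then constant and vanish on $H$.

In Case A with $\nu\le2$, relations (15), (16) and $\gamma\Lambda k\le1$ allow $L=C\mu\theta$. Then $\|x\|\le C\mu\theta\sqrt k$, whereas $\|h\|\ge\mu\theta\sqrt k/2$. □

### B. Oscillation between two families of supports

For the remaining parameters, we show that the selected supports alternate between two families, neither of which contains the true support.

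**Lemma V.2.** *W.h.p. the following holds for all $(\epsilon,\lambda)$ in Case B with $\gamma,\nu>\gamma_0$. There is a $k$-sparse $x$ such that every iterate of NSHTP, started at zero, vanishes at some index of $\operatorname{supp}(x)$.*

*Proof.* Put
$$k'=\lceil\alpha k\rceil,\qquad q=\lceil k'/J'^2\rceil,\qquad\eta=d_1\sqrt{k'/k},\qquad\theta=\eta\sqrt{k'/k}.$$
The choice of $\alpha$ makes $\eta$ as small as needed in terms of $J'$ and $\gamma_0$. Both $\eta$ and $\theta$ are bounded below by positive constants fixed before $\Theta$.

*The signal.* Using only $a$, choose disjoint sets $V,P\subset\mathcal I(\theta)$ and $H\subset\mathcal I(1/4)$ with
$$|V|=2q,\qquad|P|=k-k',\qquad|H|=q,$$
and split $P$ into sets $P_1,P_2$ whose sizes differ by at most one. Let $B$ consist of the first $k'-q$ indices of $\mathcal I(\theta)\setminus(V\cup P)$ that satisfy (7) with $\varsigma=1$.

Choose $\tau$ so that $x^\circ=\mathbf 1_{P_1}-\tau\mathbf 1_{P_2}$ satisfies $\gamma\Lambda\langle a,x^\circ\rangle=1/20$. Since $\gamma\Lambda k\theta\ge\gamma_0\Theta\theta/3$ is large, $\tau\in[1/3,3]$. Define
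$$x=Lx^\circ+\mathbf 1_B+\eta\mathbf 1_H.$$

*Two estimates.* Apply (8) with the empty set to $r=\mathbf 1_B$. Together with (7) and $d_\epsilon\ge d_1/6$, this gives
$$(F\mathbf 1_B)_j\ge cJ'\eta\quad(j\in V),\qquad|(E\mathbf 1_B)_j|+|(F\mathbf 1_B)_j|\le C\eta\quad(j\notin V).\tag{20}$$

Next, $P$ is independent of the three blocks, and $k\le k't^2$ for large $k$. Lemma II.1(ii) with $\zeta=Ct\sqrt{k'}$ and a union bound show that w.h.p.
$$\|E_{UU}\|+\|F_{UU}\|\le C\eta\qquad\text{whenever }|U\setminus P|\le3k'.\tag{21}$$
Consequently, if $v$ has at most $2k'$ nonzero entries outside $P$, then
$$\big|\{j:\max(|(Ev)_j|,|(Fv)_j|)\ge\zeta\}\big|\le C\eta^2\|v\|^2/\zeta^2,\tag{22}$$
provided that the right side is less than $k'$. To see this, adjoin up to $k'$ of these indices to $\operatorname{supp}(v)$ and use (21).

*The two families.* Consider supports $T\supset P$ of size $k$. For these, $\|x_{\overline T}\|\le\sqrt{k'}$, so (12) and (21) give
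$$\|(Ex_{\overline T})_T\|\le C\eta\sqrt{k'},\qquad\|h_T\|\le2|\mu|\|a_T\|+C\eta\sqrt{k'}.\tag{23}$$
There are finitely many such $T$, and $h$ does not depend on $L$. By (13), for large $L$ the next support always contains $P$. Its other elements are the positions of the $k'$ largest magnitudes of $u$ outside $P$.

Let $C_1$ be a sufficiently large absolute multiple of $\gamma_0^{-4}$, chosen independently of $J'$. We say that $T$ has

- *type I* if at most $\eta^2k'$ of its indices lie outside $P\cup B\cup V$;
- *type II* if at most $C_1\eta^2k'$ indices $j\in T\setminus P$ satisfy $|a_j|\le1/2$.

We take $\eta$ small enough that $(C_1+1)\eta^2k'\le q/2$. A support of either type then misses at least half of $H$. It suffices to show that only these types occur.

*The first support has type II.* As $L\to\infty$, the vector $u^0/(\nu L)$ tends to $x^\circ+a/20+Fx^\circ$. Lemma IV.1(iii), applied to $\mathbf 1_{P_1}$ and $\mathbf 1_{P_2}$, gives $\|Fx^\circ\|_\infty\le Cd\le1/100$. The limiting magnitudes exceed $0.2$ on $P$ and are at most $0.11$ elsewhere. Outside $P$, they are at least $0.04$ where $|a_j|\ge1$ and at most $0.035$ where $|a_j|\le1/2$. For large $L$, the claim follows from (6).

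*Type I is followed by type II.* Here $\|a_T\|^2\le4k\theta^2+4\eta^2k'=8\eta^2k'$. Since $a$ is positive on $B$, the numerator in (12) is at least
$$\frac\eta4(q-\eta^2k')-C\eta^2k'\ge\frac{c\eta k'}{J'^2}.$$
For large $\Theta$, the denominator is at most $17\eta^2k'$. Hence $\mu\ge c/(J'^2\eta)\ge100/\gamma_0^2$. By (23),
$$\|h_T\|\le C\mu\eta\sqrt{k'},\qquad\|h\|\le C\mu\sqrt{k'}.$$
For $j\notin P$, equation (13) gives
$$\Big|\frac{u_j}{\nu\gamma\mu}-a_j\Big|\le\frac{2+|(h_T)_j|+|(Fh)_j|}{\gamma_0^2\mu}.$$
The right side is less than $1/4$ unless $|(h_T)_j|$ or $|(Fh)_j|$ is at least $\gamma_0^2\mu/10$. By the norm bounds and (22), there are at most $C_1\eta^2k'$ such exceptional indices.

By (6), at least $k'$ nonexceptional indices have $|a_j|\ge1$, and these satisfy $|u_j|>3\nu\gamma\mu/4$. Nonexceptional indices outside $P$ with $|a_j|\le1/2$ satisfy the opposite strict inequality. The next support therefore has type II.

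*Type II is followed by type I.* Now $k'/8\le\|a_T\|^2\le8k'$ and $|\langle a,x_{\overline T}\rangle|\le3\eta k'$. By (12) and (23), $|\mu|\le C\eta$ and $\|h_T\|\le C\eta\sqrt{k'}$. Write $h=-\mathbf 1_B+e$, where
$$e=h_T+\mathbf 1_{B\cap T}-\eta\mathbf 1_{H\setminus T},\qquad\|e\|^2\le CC_1\eta^2k'.$$
This time call $j$ exceptional if $|(Ee)_j|$ or $|(Fe)_j|$ is at least $\sqrt{J'}\eta$. By (22), there are at most $CC_1\eta^2k'/J'\le\eta^2k'$ such indices.

For a nonexceptional $j\notin P\cup B\cup V$, relations (11) and (20) bound each of $|x_j|$, $|h_j|$ and $|(Fh)_j|$ by $C\sqrt{J'}\eta$. Thus (13) gives
$$|u_j|\le C\nu\sqrt{J'}\,\eta/\gamma_0.$$
For a nonexceptional $j\in(B\cup V)\setminus T$, relations (14) and (20) give
$$u_j=\nu\big(x_j+(F\mathbf 1_B)_j-(Fe)_j+\gamma\mu a_j\big)\ge\nu\big(cJ'-C\sqrt{J'}\big)\eta.$$
On $B$ we used $x_j=1\ge cJ'\eta$. For large $J'$, this lower bound exceeds the preceding upper bound. It applies to at least
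$$k'+q-(C_1+1)\eta^2k'\ge k'$$
indices. Hence every selected index outside $P\cup B\cup V$ is exceptional, and the next support has type I. □

### C. The lower bound

The two lemmas yield the main result.

**Theorem V.3.** *There are absolute constants $C_0,c_0,k_0>0$ with the following property. Let $\kappa\ge1$, $\epsilon_0\in[0,\infty]$, $k\ge k_0$, $n\ge m^3$ and*
$$C_0\,k\log n\le m\le c_0\,\kappa\kappa_{\epsilon_0}\,k\log n.$$
*Then there is $D\in\mathcal D_\kappa$ such that, with probability $1-O(1/n)$, the matrix $A=DW$ satisfies the following. For every $\epsilon\in(0,\infty]$ with $\epsilon\ge\min\{\epsilon_0,\sigma_1^2\}$ and every $\lambda>0$, there is a $k$-sparse $x$ such that NSHTP, run on $y=Ax$ from $x^0=0$, does not converge to $x$.*

*Proof.* Take $D$ from Section IV. Lemma V.1 covers Case A, and Case B with $\min\{\gamma,\nu\}\le\gamma_0$. Lemma V.2 covers the rest. In each case, every iterate vanishes at some index of $\operatorname{supp}(x)$. Thus $\|x^p-x\|\ge\min_{x_i\ne0}|x_i|$ for all $p$. □

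Taking $\epsilon_0=\epsilon$ shows that the NSHTP bound of Theorem III.2 has the correct order in this range of dimensions. Taking $\epsilon_0=0$ shows that the factor $\kappa$ cannot be avoided, even if both parameters are chosen after seeing $A$. Taking $\epsilon_0=\infty$ shows that the factor $\kappa^2$ cannot be avoided by HTP, or by NSHTP under the condition $\epsilon>\sigma_1^2$ of [1].

**Corollary V.4.** *Let $k\ge k_0$, $n\ge m^3$ and $C_0k\log n\le m\le c_0\kappa k\log n$. Fix $\epsilon\in(0,n]$ and use $\lambda=n/\operatorname{tr}M_\epsilon$. There is $D\in\mathcal D_\kappa$ such that w.h.p. both of the following hold for $A=DW$ and $x^0=0$.*

*(i) For every $k$-sparse $x$, NSIHT satisfies $\|x^p-x\|\le2^{-p}\|x\|$.*

*(ii) For some nonzero $k$-sparse $x$, NSHTP satisfies $\|x^p-x\|\ge c\|x\|$ for all $p$.*

*Proof.* Use the construction with $\epsilon_0=0$. Since $\kappa_\epsilon^2\le2$, Theorem III.2 gives (i) for large $C_0$. Case A holds because $K_1\ge1$. By Lemmas IV.1 and IV.2, every diagonal entry of $M_\epsilon$ is at least $Z/2$, so $\nu=nZ/\operatorname{tr}M_\epsilon\le2$. The last assertion of Lemma V.1 gives (ii). □

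## VI. Conclusions

For Gaussian matrices with row gains in $[1,\kappa]$, uniform recovery by NSHTP with constant parameters takes order $\kappa\kappa_\epsilon k\log n$ measurements in the worst case. We proved this for $n\ge m^3$, with $k$ and $m/(k\log n)$ above absolute constants. A small regularization parameter removes the dependence on $\kappa$ for NSIHT, but the Euclidean pursuit step brings back one factor of $\kappa$. Performing the pursuit in the metric of the Newton step removes this factor.

The failing signals depend on the matrix and the parameters, and their entries may have very different magnitudes. The lower bound therefore does not conflict with the simulations in [1], which use equal gains and independent random signals. The sharp order remains open for a signal fixed in advance, for parameters that vary between iterations, and for $n$ proportional to $m$.
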